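# A Factor 2 Cross-Monotonic Cost Sharing Method for All Proper Constrained Forest Games

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A network built for many customers at once is usually much cheaper than the networks they would build separately. The builder must divide the bill without knowing what the service is worth to each customer, and often without being able to compute the cheapest network. Primal-dual approximation algorithms are well suited to this task, because their dual variables can be read as payments.

Let $U$ be a set of users, and let $\mathrm{OPT}(Q)$ be the least cost of serving $Q\subseteq U$. A *cost sharing method* specifies what each member of $Q$ pays when $Q$ is served. It is *cross-monotonic* if no payment rises when $Q$ is enlarged. It is *$\alpha$-approximate* if the payments cover the solution that is built and total at most $\alpha\cdot\mathrm{OPT}(Q)$. By a theorem of Moulin and Shenker [11, 12], every cross-monotonic method yields a group strategyproof mechanism.

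Jain and Vazirani [7], extending work of Kent and Skorin-Kapov [8], gave a class of 2-approximate cross-monotonic methods for the Steiner tree game. In this game each user wants one vertex connected to a common root. Two later results are closest to ours:

1. Könemann, Leonardi and Schäfer [9] obtained the same factor for the Steiner forest game, in which each user wants her own pair of vertices connected.

2. Könemann, Leonardi, Schäfer and van Zwam [10] showed, by the technique of Immorlica, Mahdian and Mirrokni [6], that no constant below 2 is possible for cross-monotonic methods, even in the Steiner tree game.

Methods with larger factors were given for rent-or-buy [13] and for prize-collecting Steiner forest [5]. Since the constant 2 cannot be lowered, it is natural to ask how far it extends. For approximation algorithms, Goemans and Williamson [4] carried the factor 2 of Agrawal, Klein and Ravi [1] from Steiner forests to all *constrained forest problems*, those defined by a proper 0–1 function on the cuts of a graph. These include $T$-joins, point-to-point connection and exact partition problems.

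In this paper we take the same step for cost sharing. **If every user has her own arbitrary proper 0–1 function, there is a 2-approximate cross-monotonic cost sharing method, computable in polynomial time from oracles for these functions** (Theorem 10). The factor is optimal by [10]. As in [7], we obtain a class of methods, with one weight function for each user. On Steiner tree games it is exactly the class of Jain and Vazirani. We know of no earlier constant factor cross-monotonic method for proper functions, or even for users who ask for $T$-joins.

The method is described in Section 3. From [9] we take the idea that the time for which a user drives the growth of duals should not depend on the other users; the ghost process of Pál and Tardos [13] is a related device. We fix this behavior by running the Goemans–Williamson algorithm for each user alone.

The difficulty is to bound the payments, because duals are raised on cuts that an optimal solution need not cross. In [9] these duals are charged to the long path that an optimal solution must contain between the two vertices of a pair. For a proper function there may be no such path. In Section 4 we instead select a subforest of the optimal solution by a minimality argument, and charge it with the average of two different dual solutions.

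In Section 5 we show that, with equal weights, the mechanism approximates the social cost within $O(\log m\log k)$, where the optimally served set has $m$ users and $k$ terminals. This extends the $O(\log^2 m)$ bounds for Steiner trees [14] and forests [2]. Section 6 gives a factor of 3 for systems of tours, and a logarithmic factor for higher connectivity when edges may be duplicated. In Section 7 we show that no constant factor is possible if either the symmetry or the disjointness axiom of proper functions is dropped.

## 2. THE MODEL

Let $G=(V,E)$ be a connected undirected graph with positive rational edge costs $c_e$. (Edges of cost zero may be contracted first.) For an edge set $F$, let $c(F)$ be its cost. Let $\delta_F(S)$ be the set of its edges with exactly one end in $S$, and say that these edges *cross* $S$.

A function $h:2^V\to\{0,1\}$ is *proper* if $h(V)=0$ and the following hold:

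1. **Symmetry.** $h(S)=h(V-S)$ for all $S$.
2. **Disjointness.** $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A$ and $B$.

In a *constrained forest game*, each user $i\in U$ has a publicly known proper function $h_i$, given by an oracle. A set $S$ is *deficient* for $i$ if $h_i(S)=1$, and *neutral* otherwise. A vertex $v$ is a *terminal* of $i$ if $\{v\}$ is deficient for her.

An edge set $F$ *serves* $i$ if it crosses every set deficient for $i$. Equivalently, every component of $(V,F)$ is neutral for $i$. The least cost of an edge set serving all users in $Q$ is $\mathrm{OPT}(Q)$. Users of the following kinds, among others, may be mixed in one game.

- *Steiner tree and forest.* A set is deficient if it separates one of the user's pairs of vertices.
- *Point-to-point connection.* The user has equally many sources and sinks, and wants them joined in pairs, in any way. A set is deficient if it contains unequal numbers of the two.
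- *$T$-joins and exact partition.* The user has an integer $q_i\ge2$ and a set $T_i$ whose size is divisible by $q_i$. A set $S$ is deficient if $q_i$ does not divide $|S\cap T_i|$. For $q_i=2$, she is served when $F$ contains a $T_i$-join.

We will use the following standard properties.

LEMMA 1. *Let $h$ be proper.*

*(a) If $B$ is neutral and disjoint from $A$, then $h(A\cup B)=h(A)$.*

*(b) A partition of a deficient set has at least one deficient part. A partition of a neutral set cannot have exactly one.*

*(c) Let $(W,P)$ be a forest with neutral components, and let $\delta_P(M)=\{e\}$. If deleting $e$ splits its component into $K_1$ and $K_2$, then $h(M\cap W)=h(K_1)=h(K_2)$.*

PROOF. Disjointness gives $h(A\cup B)\le h(A)$. The reverse inequality follows by symmetry, since $V-A$ is the disjoint union of $V-(A\cup B)$ and $B$. This proves (a), and (b) follows by removing neutral parts one at a time.

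In (c), we have $h(K_1)=h(K_2)$ by (b). One of these two sets lies inside $M$ and the other outside. Every other component lies wholly inside or wholly outside $M$. So $M\cap W$ consists of one of $K_1,K_2$ together with neutral components, and (a) applies. □

A *cost sharing method* $\xi$ assigns a share $\xi(Q,i)\ge0$ to each user, with $\xi(Q,i)=0$ for $i\notin Q$. It comes with an edge set $F_Q$ serving $Q$. We ask for three properties.

1. **Cross-monotonicity.** $\xi(R,i)\le\xi(Q,i)$ whenever $i\in Q\subseteq R$.
2. **Cost recovery.** $\sum_{i\in Q}\xi(Q,i)\ge c(F_Q)$.
3. **$\alpha$-approximate competitiveness.** $\sum_{i\in Q}\xi(Q,i)\le\alpha\cdot\mathrm{OPT}(Q)$.

Following [7, Section 4], a method with the last two properties is *$\alpha$-approximate*. A mechanism whose prices satisfy them is *$\alpha$-approximate budget balanced*.

Each user has a private nonnegative utility for being served, and reports a value $u_i$. Her benefit is her utility, if she is served, minus her payment.

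**Mechanism $M(\xi)$**

1. Start with $Q=U$.
2. While some $i\in Q$ has $u_i<\xi(Q,i)$, remove one such user from $Q$.
3. Build $F_Q$ and charge each user $\xi(Q,i)$.

This mechanism pays no user (NPT). It charges only served users, and never more than their reports (VP). It serves anyone whose report is high enough (CS). A mechanism is *group strategyproof* if no coalition can misreport so that one member gains and no member loses.

THEOREM 2. *[11, 12]; see also [7, Theorem 5]. If $\xi$ is cross-monotonic and $\alpha$-approximate, then $M(\xi)$ is group strategyproof and $\alpha$-approximate budget balanced.*

## 3. THE CONSTRAINED FOREST GAME

One might try to fix in advance which pairs of vertices each user will have connected, and then apply [9]. However, this changes the optimum. In a complete graph on $2\ell$ vertices with unit costs, let one user ask for a $V$-join, and let there be one further user for the pairs of each perfect matching. Whichever pairing is fixed for the first user, some other user's matching forms a Hamiltonian cycle with it. The optimum for these two users then rises from $\ell$ to $2\ell-1$. We will fix each user's *dual* solution in advance, and choose edges only when $Q$ is known.

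A *schedule* assigns a set $Z(t)\subseteq V$ to each time $t\ge0$. It is piecewise constant and right-continuous, with finitely many pieces. It determines a *run* as follows.

Each vertex has a radius $d_v(t)$, initially 0. An edge $e=uv$ is *tight* if $d_u(t)+d_v(t)\ge c_e$. The components of the tight edges partition $V$, and a part is *growing* if it meets $Z(t)$. Radii in growing parts increase at unit rate, and all other radii stay fixed. The partition only becomes coarser, so it changes at most $|V|-1$ times.

LEMMA 3. *(a) In any run, for every edge set $P$ and every time $T$,*

$$\int_0^T\sum_{S\text{ growing at }t}|\delta_P(S)|\,dt\le c(P).\tag{1}$$

*(b) If $Z(t)\subseteq Z'(t)$ for all $t$, then at every time the partition for $Z$ refines the partition for $Z'$.*

PROOF. While the ends of $e=uv$ lie in different parts, $e$ is not tight, and $d_u+d_v$ increases at a rate equal to the number of growing parts that $e$ crosses. Afterwards $e$ crosses no part. So $e$ contributes at most $c_e$ to (1).

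For (b), divide time into intervals on which both schedules and both partitions are constant. Suppose $d\le d'$ at the start of an interval, as is true at time 0. Every edge tight in the first run is then tight in the second, so the first partition refines the second. Every vertex growing in the first run therefore grows in the second, and $d\le d'$ holds at the end of the interval. □

The *private run* of user $i$ is the run in which the growing parts are, at each time, those deficient for $i$. This is the growth phase of the Goemans–Williamson algorithm for $h_i$. We call its parts the *cells* of $i$, and write $Z_i(t)$ for the union of her deficient cells at time $t$. Thus the private run has schedule $Z_i$.

A solution for $i$ crosses every deficient cell, so by (1) no deficient cell remains after time $\mathrm{OPT}(\{i\})$. Let $T$ be the first time at which no user in $U$ has a deficient cell.

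Fix a vertex $r$, independently of $Q$. In the Steiner tree game it is the root, and otherwise it is arbitrary.

**Algorithm 4 (Joint run for $Q$)**

1. **(Growth)** Up to time $T$, perform the run with schedule
$$Z_Q(t)=\{r\}\cup\bigcup_{i\in Q}Z_i(t).$$
2. **(Edge selection)** Whenever parts merge, add to an initially empty set $\bar F$ a minimal set of newly tight edges that produces the merger.
3. **(Pruning)** Return an inclusion-minimal subset $F_Q\subseteq\bar F$ serving $Q$.

We call the parts of the joint run *moats*. The set $\bar F$ is a forest and contains a spanning tree of every moat. By Lemma 3(b), for each $i\in Q$, every moat at time $t$ is a union of cells of $i$ at time $t$. At time $T$ all cells are neutral. Hence $\bar F$ serves $Q$, and the last step is well defined.

For a moat $M$ at time $t$, let

$$N_Q(M,t)=\{i\in Q: M\cap Z_i(t)\ne\emptyset\}.$$

These are the users with a deficient cell inside $M$. Call $M$ *billed* if $N_Q(M,t)\neq\emptyset$ and $r\notin M$. The growing moats are exactly the billed moats and the moat of $r$.

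Let the provider choose a positive, piecewise continuous weight function $f_i(t)$ for each user. Define

$$\xi(Q,i)=2\int_0^T\sum_{\substack{M\text{ billed at }t\\ i\in N_Q(M,t)}}\frac{f_i(t)}{\sum_{j\in N_Q(M,t)}f_j(t)}\,dt.\tag{2}$$

Let $Y(Q)$ be the integral over $[0,T]$ of the number of billed moats. Then

$$\sum_{i\in Q}\xi(Q,i)=2Y(Q).\tag{3}$$

THEOREM 5. *For every choice of weight functions, $\xi$ is cross-monotonic.*

PROOF. Let $i\in Q\subseteq R$, and fix $t$. Let $M'$ be a billed moat of the run for $R$ with $i\in N_R(M',t)$. By Lemma 3(b), $M'$ is a union of moats of the run for $Q$. Choose one of them, $M$, that meets $Z_i(t)$.

This moat does not contain $r$, so it is billed, and $i\in N_Q(M,t)\subseteq N_R(M',t)$. Its term in (2) is therefore at least the term of $M'$. Distinct moats $M'$ give distinct moats $M$. Summing and integrating proves the theorem. □

Now consider the Steiner tree game, in which user $i$ wants a vertex $v_i$ connected to $r$. Let $X=\{r\}\cup\{v_i:i\in Q\}$. Let $G_s$ be the graph on $X$ joining vertices at distance at most $s$ in $G$. Write $S_i(s)$ for the set of users in the component of $v_i$ in $G_s$, and $\tau_i$ for the first $s$ at which this component contains $r$.

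PROPOSITION 6. *In the Steiner tree game,*

$$\xi(Q,i)=\int_0^{\tau_i}\frac{f_i(s/2)}{\sum_{j\in S_i(s)}f_j(s/2)}\,ds.$$

PROOF. A moat avoiding $r$ contains a deficient cell of $i$ exactly when it contains $v_i$. So the joint run is the run with constant schedule $X$.

Let $D_v$ be the distance from $v$ to $X$. The radii $d_v(t)=\max\{0,t-D_v\}$ describe this run: with these radii, a vertex with $D_v\le t$ has a tight shortest path to $X$, and any other vertex is on no tight edge.

It follows that $uv$ is tight exactly when $D_u+c_{uv}+D_v\le2t$. The vertices of $X$ nearest to the ends of a tight edge are thus within distance $2t$. Conversely, a path of length at most $2t$ between vertices of $X$ is tight. So the moats partition $X$ into the components of $G_{2t}$. Substitute $s=2t$ in (2). □

The set $S_i(s)$ is the one that the algorithm of [7] grows around $i$ at time $s$. Hence these are the shares of Jain and Vazirani, with the argument of the weight functions rescaled. In particular, they pay exactly for a minimum spanning tree on $X$.

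## 4. THE BUDGET BALANCE CONDITION

Cost recovery follows from the degree argument of [4], which has enough slack to let the moat of $r$ grow without being billed.

LEMMA 7. *For every $Q$, $c(F_Q)\le2Y(Q)$.*

PROOF. Write $F=F_Q$. Each edge of $F$ becomes tight at the moment its ends enter the same moat. So (1) holds with equality for $F$ in the joint run.

Fix a time $t$ and contract the moats. Since $\bar F$ is a forest that spans each moat, the edges of $F$ between moats form a forest.

A moat $M$ that is not growing is a union of neutral cells of each $i\in Q$, and hence is neutral for all these users. If $\delta_F(M)=\{e\}$, Lemma 1(c) shows that $F-\{e\}$ still serves $Q$, contrary to minimality. Therefore $M$ does not have degree 1.

Discard the isolated non-growing moats. Suppose that $z$ non-growing moats remain and that $b$ moats are billed. The forest has $b+1+z$ nodes, so its degrees total at most $2(b+z)$. The non-growing moats account for at least $2z$, leaving at most $2b$ for the growing moats. Integrate over $t$. □

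It remains to prove $Y(Q)\le\mathrm{OPT}(Q)$. Let $F^*$ be an optimal solution for $Q$. If $F^*$ crossed every billed moat, (1) would suffice. But a billed moat can be neutral for every user.

Nor can we bound the time for which a user drives growth by the length of one tree of $F^*$. Consider a $V$-join on a path with edge costs $2,1,2,1,\ldots,2$. Every tree of the optimal solution is a single edge, yet the private run lasts for a time proportional to the length of the path. A moat may therefore have to be charged to many trees at once, and we must avoid reusing them.

Divide $[0,T)$ into consecutive half-open *epochs*, during each of which the moats and the cells of all users in $Q$ are constant. A *billed pair* $(M,p)$ consists of an epoch $p$ and a moat $M$ billed in it. Its *weight* is the length of the epoch. The total weight of all billed pairs is $Y(Q)$.

LEMMA 8. *Let $(S,q)$ be a billed pair with $\delta_{F^*}(S)=\emptyset$. There are a nonempty set $W\subseteq S$ and a set $P\subseteq F^*$ of edges with both ends in $W$ such that the billed pairs $(M,p)$ with $p\le q$ and $M\cap W\ne\emptyset$ have total weight at most $c(P)$.*

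PROOF. Choose a user $i\in Q$ who has a deficient cell inside $S$ in epoch $q$. Throughout the proof, the words cell, neutral and deficient refer to $i$.

The set $S$ is a union of components of $F^*$, all of them neutral. Let $J$ be an inclusion-minimal set of edges of $F^*$ inside $S$ such that all components of $(S,J)$ are neutral. Then $J$ is a forest. By minimality and Lemma 1(b), deleting any edge of $J$ splits its component into two deficient sets.

Call $W\subseteq S$ *admissible* if:

(i) $W$ is a union of components of $(S,J)$;

(ii) $A\cap W$ is neutral for every neutral cell $A$ of every epoch $p\le q$;

(iii) $A\cap W$ is deficient for some cell $A$ of epoch $q$.

Every cell of an epoch $p\le q$ is contained in $S$ or disjoint from it. Together with the choice of $i$, this shows that $S$ is admissible. Let $W$ be an inclusion-minimal admissible set, and let $P$ consist of the edges of $J$ inside $W$. By (iii), $W$ is nonempty.

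Let $M$ be a moat of an epoch $p\le q$ that meets $W$. Let $\mu(M)$ be the number of cells $A\subseteq M$ of epoch $p$ for which $A\cap W$ is deficient. Each such cell is itself deficient by (ii), so it is growing in the private run. It is also crossed by $P$, since otherwise $A\cap W$ would be a union of neutral components of $(W,P)$.

We first show that

$$\delta_P(M)=\emptyset\quad\Longrightarrow\quad\mu(M)\ge2.\tag{4}$$

If $\delta_P(M)=\emptyset$, then $M\cap W$ is a union of components of $(W,P)$ and is neutral. By Lemma 1(b), $\mu(M)\ne1$.

Suppose that $\mu(M)=0$, and put $W'=W-M$. This set satisfies (i). To check (ii) and (iii), consider a cell $A$ of an epoch $p'\le q$.

- If $p'<p$, then $A$ is contained in $M$ or disjoint from it. So $A\cap W'$ is empty or equals $A\cap W$.
- If $p'\ge p$, then $A\cap M$ is a union of cells of epoch $p$ inside $M$. Since $\mu(M)=0$, the set $A\cap M\cap W$ is neutral. By Lemma 1(a), $h_i(A\cap W')=h_i(A\cap W)$.

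These two cases give (ii) for $W'$, and the second, with $p'=q$, gives (iii). So $W'$ is an admissible proper subset of $W$. This contradiction proves (4).

Next suppose that exactly one edge of $P$ crosses $M$. Deleting it splits its component into two deficient sets, so $M\cap W$ is deficient by Lemma 1(c). By Lemma 1(b), $\mu(M)\ge1$. Hence in all cases

$$|\delta_P(M)|+\mu(M)\ge2.$$

Let $b_p$ be the number of billed moats of epoch $p\le q$ that meet $W$. Summing over these disjoint moats gives

$$2b_p\le\sum_{M\text{ growing moat of epoch }p}|\delta_P(M)|+\sum_{A\text{ deficient cell of epoch }p}|\delta_P(A)|.$$

Multiply by the length of epoch $p$, and sum over $p\le q$. The first sum contributes at most $c(P)$, by (1) for the joint run. The second contributes at most $c(P)$, by (1) for the private run of $i$. Dividing by 2 proves the lemma. □

LEMMA 9. *For every $Q$, $Y(Q)\le\mathrm{OPT}(Q)$.*

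PROOF. Examine the billed pairs in nonincreasing order of epoch. Suppose the current pair is $(S,q)$. If $\delta_{F^*}(S)=\emptyset$ and $S$ is disjoint from all sets $W$ chosen so far, choose $W$ and $P$ by Lemma 8 and give them the label $q$.

The chosen sets $W$ are pairwise disjoint, and hence so are the sets $P$. Let $F_0$ consist of the edges of $F^*$ that lie in no chosen $P$.

Call a billed pair $(M,p)$ *covered* if $M$ meets a chosen $W$ of label at least $p$. By Lemma 8, the covered pairs have total weight at most $c(F^*)-c(F_0)$.

Let $(M,p)$ be uncovered. When it was examined, all sets already chosen had label at least $p$, so $M$ was disjoint from them. If no edge of $F^*$ crossed $M$, we would have chosen a nonempty subset of $M$ with label $p$, and the pair would be covered. Thus $\delta_{F^*}(M)\ne\emptyset$.

Moreover, no chosen $P$ crosses $M$. If its label is at least $p$, its set $W$ is disjoint from $M$. If its label is less than $p$, then $W$ lies in a single moat of an earlier epoch, and so is contained in $M$ or disjoint from it.

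Every uncovered pair is therefore crossed by $F_0$. By (1), the uncovered pairs have total weight at most $c(F_0)$. Adding the two bounds gives $Y(Q)\le c(F^*)$. □

THEOREM 10. *In every constrained forest game, and for every choice of weight functions, the method $\xi$ is cross-monotonic and satisfies*

$$c(F_Q)\le\sum_{i\in Q}\xi(Q,i)\le2\,\mathrm{OPT}(Q)\qquad\text{for all }Q\subseteq U.$$

*Given oracles for the proper functions, $F_Q$ is computable in polynomial time. So is $\xi$ when the weights are rational constants.*

PROOF. Cross-monotonicity is Theorem 5. The inequalities follow from (3) and Lemmas 7 and 9.

Each private run has fewer than $|V|$ merging events, and needs the oracle only on its current cells. The joint run has fewer than $|V|$ merging events and at most $|U||V|$ changes of schedule.

Scale the costs to be integers. The time until an edge between two parts becomes tight is its slack divided by 1 or 2, so each merging event at most doubles the common denominator. All event times and radii are therefore multiples of $2^{-2|V|}$, and they are at most $T\le c(E)$.

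Pruning takes one pass over $\bar F$, testing components with the oracles. With constant weights, (2) is a sum of polynomially many rational terms. □

COROLLARY 11. *Every constrained forest game has a group strategyproof, 2-approximate budget balanced mechanism satisfying NPT, VP and CS. It runs in polynomial time, given oracles for the proper functions.*

For every $\varepsilon>0$ there is a Steiner tree game with no $(2-\varepsilon)$-approximate cross-monotonic method, regardless of running time [10]. So the constant in Theorem 10 is optimal.

## 5. APPROXIMATE EFFICIENCY

The *social cost* of serving $Q$ by $F$ is $c(F)+u(U-Q)$, where $u(S)=\sum_{i\in S}u_i$ and reports are truthful. Roughgarden and Sundararajan [14] showed that the social cost of $M(\xi)$ is governed by the sum of the shares that users would pay on arriving one at a time. We bound this sum by a random sampling argument in the style of Clarkson and Shor. In this section all weight functions are identically 1.

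LEMMA 12. *Let $m,k\ge2$. Let $D$ be a set of at most $m$ users, with at most $k$ terminals in all. Number its users $1,2,\ldots$ in any order, and put $D_j=\{1,\ldots,j\}$. With unit weights,*

$$\sum_{j\in D}\xi(D_j,j)\le16\ln m\,(1+\ln k)\,\mathrm{OPT}(D).$$

PROOF. An *item* at time $t$ is a pair $(j,A)$, where $j\in D$ and $A$ is a deficient cell of $j$ at time $t$. Let $\rho(j,A)$ be the number of users $j'\le j$ for which $Z_{j'}(t)$ meets $A$. Then $1\le\rho(j,A)\le m$.

In the run for $D_j$, each billed moat for which $j$ pays contains a deficient cell $A$ of $j$, and is shared by at least $\rho(j,A)$ users. Hence

$$\sum_{j\in D}\xi(D_j,j)\le2\int_0^T\sum_{(j,A)}\frac1{\rho(j,A)}\,dt.\tag{5}$$

Let $\nu(t)$ be the largest number of items at time $t$ with pairwise disjoint cells. Sample each user independently with probability $x$. Keep $(j,A)$ if $j$ is sampled and none of the other users counted by $\rho(j,A)$ is.

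The kept items have disjoint cells. Indeed, cells of one user are disjoint, and if cells of two sampled users meet, the item of the later user is not kept. Taking expectations,

$$\sum_{(j,A)}x(1-x)^{\rho(j,A)-1}\le\nu(t).$$

Divide by $x$ and integrate over $1/m\le x\le1$. An item with $\rho(j,A)=\rho$ contributes $(1-1/m)^\rho/\rho\ge1/(4\rho)$. So the integrand in (5) is at most $4\nu(t)\ln m$.

Every deficient cell contains a terminal, so $\nu(t)\le k$. For a second bound, let $F^*$ be optimal for $D$, and let $(j,A)$ be an item at time $t$. By Lemma 1(b), at every earlier time $A$ contains a deficient cell of $j$. That cell is crossed by an edge of $F^*$ with an end in $A$. By (1) for the private run of $j$, the edges of $F^*$ with an end in $A$ cost at least $t$.

An edge has ends in at most two of a family of disjoint cells, so $t\,\nu(t)\le2\,\mathrm{OPT}(D)$. In particular, $\nu(t)=0$ for $t>2\,\mathrm{OPT}(D)$. Thus

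$$\int_0^T\nu(t)\,dt\le\int_0^{2\mathrm{OPT}(D)}\min\Big\{k,\frac{2\,\mathrm{OPT}(D)}{t}\Big\}\,dt=2(1+\ln k)\,\mathrm{OPT}(D).$$

Substituting in (5) proves the lemma. □

THEOREM 13. *Let $m,k\ge2$, and let $Q^*$ be any set of at most $m$ users with at most $k$ terminals in all. With unit weights, the set $Q$ served by $M(\xi)$ satisfies*

$$c(F_Q)+u(U-Q)\le\big(2+16\ln m\,(1+\ln k)\big)\,\mathrm{OPT}(Q^*)+u(U-Q^*).$$

PROOF. We follow the reduction of [14]. By Theorem 10 and VP,

$$c(F_Q)\le\sum_{i\in Q\cap Q^*}\xi(Q\cap Q^*,i)+u(Q-Q^*)\le2\,\mathrm{OPT}(Q^*)+u(Q-Q^*).$$

Number the users of $D=Q^*-Q$ in the reverse order of their removal. When $j$ was removed, the current set contained $D_j$, so $u_j<\xi(D_j,j)$ by cross-monotonicity. Lemma 12 now bounds $u(D)$, and $\mathrm{OPT}(D)\le\mathrm{OPT}(Q^*)$. Add the two bounds, together with the utilities of the users outside $Q\cup Q^*$. □

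For Steiner trees and forests with one pair per user we have $k\le2m$, and the factor is $O(\log^2m)$. Every mechanism $M(\xi)$ with $\xi$ cross-monotonic and $O(1)$-approximate has a worst-case factor of $\Omega(\log^2m)$ on Steiner tree games [15].

## 6. TOURS AND HIGHER CONNECTIVITY

A *tour system* is a multiset of edges in which every vertex has even degree, so that each component can be traversed by a closed walk. In the *constrained tour game*, users have proper 0–1 functions as before, but must be served by a tour system. The optimum is also taken over tour systems. If every user wants one vertex connected to $r$, this is the metric TSP game.

THEOREM 14. *The method $2\xi$ is cross-monotonic and 3-approximate for the constrained tour game.*

PROOF. Two copies of $F_Q$ form a tour system of cost at most $4Y(Q)$, which is the total payment. Let $H$ be an optimal tour system for $Q$. We repeat the proofs of Lemmas 8 and 9 with $H$ in place of $F^*$, counting edges with multiplicity.

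In Lemma 8, let $J$ consist of all edges of $H$ inside $S$. The choice of $W$, the properties of the cells counted by $\mu$, and (4) use only that the components of $(S,J)$ are neutral. They therefore remain valid.

Now $P$ is a union of components of $H$, so it crosses every set an even number of times. A moat $M$ of an epoch $p\le q$ that meets $W$ is thus either crossed at least twice by $P$, or contains two deficient cells that are each crossed at least twice. Hence

$$2|\delta_P(M)|+\sum_{A\subseteq M\text{ deficient cell of epoch }p}|\delta_P(A)|\ge4.$$

Applying (1) to the two runs bounds the weight in Lemma 8 by $\frac34c(P)$.

In Lemma 9, each uncovered pair is now crossed at least twice by $F_0$, so these pairs have total weight at most $\frac12c(F_0)$. Altogether, $4Y(Q)\le3c(H)$. □

In the metric TSP game, $H$ crosses every billed moat. No set $P$ is then chosen, and the proof gives the factor 2 of [7].

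Next, let each $h_i$ take integer values between 0 and $h_{\max}\ge1$, still with $h_i(V)=0$, symmetry and disjointness. A multiset $F$ of edges serves $i$ if $|\delta_F(S)|\ge h_i(S)$ for all $S$. This includes survivable network design with duplicated edges. The usual scaling argument [1, 3] extends Theorem 10 to this setting.

COROLLARY 15. *If edges may be duplicated, games with integer-valued proper functions have a $4(\lfloor\log_2h_{\max}\rfloor+1)$-approximate cross-monotonic method.*

PROOF. For $0\le\ell\le\lfloor\log_2h_{\max}\rfloor$, let $h_i^\ell(S)=1$ exactly when $h_i(S)\ge2^\ell$. These functions are proper. Apply Theorem 10 at each level $\ell$, buy $2^\ell$ copies of its forest, and charge $2^\ell$ times its shares. The resulting shares are cross-monotonic and recover the cost. A set with $2^\ell\le h_i(S)<2^{\ell+1}$ is crossed at least $1+2+\cdots+2^\ell\ge h_i(S)$ times.

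For a proper 0–1 function, the optimum is at most twice the cost of any $x\ge0$ that puts total weight at least 1 across every deficient set [4]. An optimal multiset for $Q$, divided by $2^\ell$, is such a vector for the proper function $\max_{i\in Q}h_i^\ell$. So each level collects at most $4\,\mathrm{OPT}(Q)$. □

We do not know whether a constant factor is possible here, or whether the factor in Theorem 14 can be lowered to 2.

## 7. RELAXING THE CONDITIONS ON REQUIREMENTS

Does Theorem 10 need both axioms of proper functions? It does, because without either one a star can encode set cover. The instance and averaging argument below follow Immorlica, Mahdian and Mirrokni [6]. As before, an edge set serves $i$ if it crosses every $S$ with $h_i(S)=1$.

PROPOSITION 16. *If either symmetry or disjointness is dropped, then for every $\ell\ge2$ there is a game with $n=\ell^2$ users in which every $\alpha$-approximate cross-monotonic method has $\alpha\ge\sqrt n/2$.*

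PROOF. Arrange the users in $\ell$ rows of size $\ell$. A *transversal* contains one user from each row. Take a star with center $r$, unit edge costs, and one leaf for each transversal. Let $L_i$ be the set of leaves whose transversals contain $i$.

To retain symmetry, let $h_i(S)=1$ exactly for $S=L_i$ and $S=V-L_i$. To retain disjointness, let $h_i(S)=1$ exactly when $r\in S$ and $S\cap L_i=\emptyset$. In both cases, an edge set serves $i$ exactly when it contains an edge to $L_i$.

Choose a row $A$ and a transversal $B$ independently and uniformly, and put $Q=A\cup B$. Each edge serves only one user of $A$, so the shares for $Q$ total at least $\ell$. For $i\in A$, let $B_i$ be $B$ with its member in $A$ replaced by $i$. Any $\alpha$-approximate cross-monotonic method $\chi$ satisfies

$$\ell\le\sum_{i\in Q}\chi(Q,i)\le\sum_{i\in B}\chi(B,i)+\sum_{i\in A}\chi(B_i,i).$$

Every transversal has optimum 1, so the first sum on the right is at most $\alpha$. For $i$ uniform in $A$, the pair $(B_i,i)$ is a uniform transversal with a uniform member. The second sum therefore has expectation at most $\ell\cdot\alpha/\ell=\alpha$. Thus $\ell\le2\alpha$. □
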